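\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\He}{\operatorname{He}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}
\def\L{\mathcal{L}}
\def\S{\mathcal{S}}
\def\V{\mathcal{V}}

\title{\LARGE\bf A Sharp Small-Signal Stability--Transparency Limit in Delayed Teleoperation, Attained by Nonlinear Manipulators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how stiff a delayed teleoperator can be in contact, given its impedance in free motion. We derive inequalities on the operator's work that hold for every architecture whose linearization is time-invariant, suitably regular, and stable with all strictly passive linear terminations. For one degree of freedom they give $c\ge T/\beta+m/(4\beta^2)$, where $c$ is the static compliance, $T$ the constant one-way delay, $\beta$ the peak free-motion resistance, and $m$ the remote inertia. Two converses are proved for nonlinear manipulators with known models. First, for stable, rational, symmetric, strictly passive target impedances, the inequalities taken at a constant upper bound on the inertia are sufficient, up to an arbitrarily small extra compliance. Second, for a constant resistance matrix, an explicit remote controller with the upper strictly passive communication law reaches the limit of the given robot, exactly in the isotropic case and arbitrarily closely otherwise. This design is globally passive for every constant delay and reflects a filtered contact force that vanishes identically in free motion.
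\end{abstract}

\section{INTRODUCTION}

A good teleoperator feels light in free motion and stiff in contact. Scattering and wave variables~\cite{anderson,niemeyer} keep a delayed loop stable, but at a cost in both qualities. This conflict between stability and transparency~\cite{lawrence} has been quantified for particular architectures. Examples are the mass and stiffness displayed by a wave channel~\cite{hirche}, the damping that stabilizes a delayed proportional coupling~\cite{nuno}, the inertia-ratio limit of position--force control~\cite{daniel}, and absolute stability conditions for four-channel control~\cite{hashtrudi}. Other works optimize the parameters of a chosen channel~\cite{mahdizadeh} or add force estimation~\cite{noohian}. Such results do not say whether a different architecture could do much better.

The question is especially relevant to direct contact force feedback. Tho and Miyoshi~\cite{tho} introduced an \emph{upper strictly passive} (USP) channel that absorbs the passivity shortage caused by reflecting the true contact force. Tran, Miyoshi, and Tho~\cite{tran} extended it to nonlinear robots with several degrees of freedom (DOF). They bound the shortage by a linear matrix inequality, for a known spring-like environment and slave motions assumed to be bounded, and they tune the channel by simulation. It remains to know what such tuning can achieve at best, and whether a nonlinear robot can achieve it without knowledge of the environment.

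This paper answers both questions, with transparency measured by free-motion impedance and static compliance. Our contributions are the following:
\begin{itemize}
\item A \emph{work inequality} is proved for every absolutely stable teleoperator with a regular linearization (Assumption~\ref{ass:lin}), whether passive or not (Theorem~\ref{th:work}). For isotropic drag $\beta$ and compliance $c$, it gives
\begin{equation}\label{eq:scalar}
c\ \ge\ \frac{T}{\beta}+\frac{\bar m}{4\beta^2},
\end{equation}
where $\bar m$ is the largest eigenvalue of the slave inertia over all configurations;
\item The inequality is shown to be the only obstruction for stable, rational, symmetric, strictly passive target impedances and a constant inertia bound, up to an arbitrarily small extra compliance (Theorem~\ref{th:converse});
\item A model-based remote controller is constructed whose passivity shortage is global and independent of the passive environment (Theorem~\ref{th:shortage}). With the USP channel it attains~\eqref{eq:scalar}, and it approaches the matrix version of~\eqref{eq:scalar} arbitrarily closely (Theorem~\ref{th:loop} and Corollary~\ref{cor:exact}).
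\end{itemize}
Thus the USP channel, combined with a suitable remote controller, is optimal in drag and compliance among all these architectures. To our knowledge, the work inequality, the bound~\eqref{eq:scalar}, and their converses are new.

Several ingredients are classical. We use Llewellyn's absolute stability argument~\cite{llewellyn}, frequency-dependent scaling, and Bode's resistance integrals~\cite{bode}. The duality in Theorem~\ref{th:converse} is in the spirit of Krein's theory of strings~\cite{dym}. Terminating a wave channel by a matched impedance is due to~\cite{niemeyer}, and damping built from matrix square roots appears in~\cite{albu}. The reflected signal resembles the momentum residual of~\cite{deluca}.

\emph{Notations:} $\S_{>0}^n$ is the set of real symmetric positive definite $n\times n$ matrices. We write $\He A=(A+A^*)/2$ and $|a|_P^2=a^*Pa$. A hat denotes the Fourier transform, and integrals without limits are over $\RR$. The Hardy spaces $H^2,H^\infty$ refer to $\re s>0$. The Sobolev space $W^{1,2}$ consists of the $\L_2(\RR)$ functions with derivative in $\L_2(\RR)$.

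\section{PROBLEM DESCRIPTION}

The master and slave have positions $q_m,q_s\in\RR^n$ and obey
\begin{subequations}\label{eq:EL}
\begin{align}
M_m(q_m)\ddot q_m+C_m\dot q_m+g_m(q_m)&=\tau_m+F_h,\\
M_s(q_s)\ddot q_s+C_s\dot q_s+g_s(q_s)&=\tau_s-F_e,
\end{align}
\end{subequations}
where $F_h$ and $F_e$ are the operator and environment forces. We write $\tau_m=g_m(q_m)-F_{md}$, so that $F_{md}$ is the reflected force.

\begin{assumption}\label{ass:robot}
For $i\in\{m,s\}$, the map $M_i$ is smooth with bounded first derivatives, and its range is a compact subset of $\S_{>0}^n$. The matrix $C_i(q_i,\dot q_i)$ is given by the Christoffel symbols, so that $\dot M_i=C_i+C_i^\top$.
\end{assumption}

This holds for arms with revolute joints and is assumed throughout. A \emph{teleoperator} consists of~\eqref{eq:EL} and one causal controller on each side. The controllers may measure local motions and forces, and may exchange any signals with a constant delay $T>0$ in each direction. The teleoperator is \emph{passive} if every solution of the nonlinear equations starting from rest satisfies
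\[
\int_0^t(F_h^\top\dot q_m-F_e^\top\dot q_s)\,dr\ge0,\qquad\forall t\ge0.
\]
Here rest means $q_m=q_s$, zero velocities, and controllers at their force-free equilibrium.

\begin{assumption}\label{ass:lin}
At the equilibrium $q_m=q_s=q$, the teleoperator has a time-invariant linearization
\begin{equation}\label{eq:hybrid}
\begin{pmatrix}F_h\\-\dot q_s\end{pmatrix}
=\mathcal H(s)\begin{pmatrix}\dot q_m\\F_e\end{pmatrix},\qquad
\mathcal H=\begin{pmatrix}Z&H\\-G&Y\end{pmatrix},
\end{equation}
where $\mathcal H$ is analytic in $\re s>0$, continuous in $\re s\ge0$, and real for real $s$. Moreover:
\begin{enumerate}
\item[(a)] $e^{sT}H$, $e^{sT}G$, and $Y$ belong to $H^\infty$, and $R(\omega):=\He Z(j\omega)$ is bounded;
\item[(b)] $H(0)=G(0)=I$, and $Y(\sigma)/\sigma\to\Sigma=\Sigma^\top$ as $\sigma\downarrow0$;
\item[(c)] $\sigma Y(\sigma)\to M^{-1}$ as $\sigma\to+\infty$, where $M=M_s(q)$.
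\end{enumerate}
\end{assumption}

Condition (a) expresses finite gain and the travel time of signals. Condition (b) says that $F_h=F_e$ and $q_m-q_s=\Sigma F_e$ in static contact. We call $\Sigma$ the \emph{compliance}: a rigid wall is displayed with stiffness $\Sigma^{-1}$. Condition (c) says that an impulse initially meets the slave's own inertia. It holds when measured forces and accelerations reach the slave torque only through strictly proper dynamics, however fast. Arbitrary filters, predictors, observers, and additional communication ports are allowed within these conditions. Switching schemes with no such linearization, such as two-layer control~\cite{heck}, are not covered.

The \emph{free-motion impedance} is $Z$. By Parseval's identity, the work needed for a rest-to-rest free motion $\dot q_m=v$ is
\begin{equation}\label{eq:W}
W(v):=\frac1{2\pi}\int\hat v^*R\,\hat v\,d\omega ,
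\end{equation}
and this formula defines $W$ on all of $\L_2$. The master inertia does not contribute to it. We say that the \emph{drag} is at most $B\in\S_{>0}^n$ if $R(\omega)\preceq B$ for all $\omega$.

A real-rational matrix is \emph{strictly passive} if it is analytic in $\re s>0$ and its Hermitian part is at least $\varepsilon I$ there, for some $\varepsilon>0$. The teleoperator is \emph{absolutely stable} at $q$ if no strictly passive terminations $F_h=-Z_h\dot q_m$, $\dot q_s=Y_eF_e$ create a growing mode, that is,
\begin{equation}\label{eq:abs}
\det\big(\mathcal H(s)+\operatorname{diag}(Z_h(s),Y_e(s))\big)\ne0,\quad\re s>0.
\end{equation}
A passive linearization has $\He\mathcal H(s)\succeq0$ for $\re s>0$ and hence satisfies~\eqref{eq:abs}. Our goal is to find the pairs $(Z,\Sigma)$ compatible with~\eqref{eq:abs} and to realize them on~\eqref{eq:EL}.

\section{TRANSPARENCY LIMIT IMPOSED BY STABILITY}

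\subsection{The Work Inequality}

We first record the part of Llewellyn's criterion that we need, in multi-DOF form.

\begin{lemma}\label{lem:llew}
Let Assumption~\ref{ass:lin} and~\eqref{eq:abs} hold. Then $R(\omega)\succeq0$. For $\xi\in\RR^n\setminus\{0\}$ and $\varepsilon>0$, set $P=R+\varepsilon I$, $a=H\xi$, $b=G^*\xi$, and $\rho=\re\xi^\top Y\xi$, all at $s=j\omega$. Then
\begin{equation}\label{eq:llew}
2\rho\ \ge\ |a|_{P^{-1}}|b|_{P^{-1}}-\re b^*P^{-1}a\ \ge\ 0.
\end{equation}
\end{lemma}

\begin{proof}
By conjugation and continuity, it suffices to treat $\omega>0$. Let $A\in\CC^{n\times n}$ have $\He A\succ0$, and consider
\begin{equation}\label{eq:term}
E_0+E_1\frac{s-\omega}{s+\omega}+E_2s+\frac{E_3}{s},
\end{equation}
with real coefficients, $E_1$ skew-symmetric, and $E_2,E_3$ symmetric. This function is strictly passive under the open conditions $\He E_0\pm jE_1\succ0$ and $E_2,E_3\succ0$. Its value at $j\omega$ is $E_0+j(E_1+\omega E_2-E_3/\omega)$, which can be made equal to $A$ under these conditions by fixing $E_3$ large. The map from $(E_0,E_1,E_2)$ to the value of~\eqref{eq:term} is a real-affine bijection at $j\omega$, and hence at nearby $s$. So every matrix near $A$ is the value of a strictly passive function at any given $s$ near $j\omega$.

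It follows that $\mathcal H(j\omega)+\operatorname{diag}(A_h,A_e)$ is invertible whenever $\He A_h,\He A_e\succ0$. Otherwise $\mathcal H(s)+\operatorname{diag}(A_h,A_e)$ has an eigenvalue $\mu(s)\to0$ as $s\to j\omega$, and interpolating $A_h-\mu(s)I$ and $A_e-\mu(s)I$ contradicts~\eqref{eq:abs}.

Call a pair $(u,w)$ of vectors \emph{active} if $u=w=0$ or $\re u^*w<0$. In either case $w=-Au$ for some $A$ with $\He A\succ0$. Indeed, after scaling and a unitary change of basis, $u=(1,0)$ and $-w=(w_1,w_2)$ with $\re w_1>0$, and we take $A=\left(\begin{smallmatrix}w_1&-w_2^*\\w_2&I\end{smallmatrix}\right)$. Hence no $(v,F)\ne0$ makes both pairs
\[
(v,\,Zv+HF),\qquad(F,\,YF-Gv)
\]
active. If $v^*Rv<0$, then $F=\delta Gv$ with small $\delta>0$ does so. Thus $R\succeq0$. Next take $F=\xi$, $0<\theta<1$, and
\[
v=-\tfrac12P^{-1}a+\tfrac\theta2\,\frac{|a|_{P^{-1}}}{|b|_{P^{-1}}}P^{-1}b,
\]
omitting the second term if $b=0$. The first pair is active, since $v=0$ if $a=0$, and otherwise
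\[
v^*Rv+\re v^*a\le|v+\tfrac12P^{-1}a|_P^2-\tfrac14|a|_{P^{-1}}^2<0.
\]
The second pair is therefore not active, so $\rho\ge\re b^*v$. Letting $\theta\to1$ gives the first inequality in~\eqref{eq:llew}. The second is the Cauchy--Schwarz inequality.
\end{proof}

For $\lambda>0$, let $\V_\lambda$ be the set of $v\in\L_2(\RR;\RR^n)$ that vanish for $t<0$ and satisfy
\[
v(t)=v_0e^{-(t-2T)/\lambda},\qquad t>2T,
\]
for some $v_0\in\RR^n$. These motions are arbitrary during one round trip and then coast to rest.

\begin{theorem}[Work inequality]\label{th:work}
Let Assumption~\ref{ass:lin} and~\eqref{eq:abs} hold. Then $\Sigma\succeq0$ and, for every $\lambda>0$ and every $v\in\V_\lambda$ with displacement $x=\int v\,dt$,
\begin{equation}\label{eq:work}
W(v)\ \ge\ \tfrac12x^\top(\Sigma+\lambda^2M^{-1})^{-1}x .
\end{equation}
Equivalently, for all $\xi\in\RR^n$,
\begin{equation}\label{eq:work2}
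\xi^\top x\le W(v)+\tfrac12\xi^\top(\Sigma+\lambda^2M^{-1})\xi .
\end{equation}
\end{theorem}

The proof follows an experiment. The environment slowly builds up a load $\xi$, adds an impulse $\lambda\xi$ at time $T$, and lets go. By then it has felt nothing of the motion $v$, so its work depends only on $\Sigma$ and $M$. The load does work of size $\xi^\top x$ on the operator, whatever the force channel is, because the effects of the impulse and the release cancel on the exponential tail. A scaling lets us compare these energies without assuming passivity.

\begin{proof}
Fix $\xi\ne0$ and $\varepsilon>0$, and use the notation of Lemma~\ref{lem:llew}.

\emph{Step 1: scaling.} We use three facts from~\cite[Ch.~II]{garnett}. The boundary log-modulus of a nonzero $H^\infty$ function is integrable against $d\omega/(1+\omega^2)$. Any real function with this integrability is the boundary log-modulus of an outer function. The product of an outer function and an $H^\infty$ function is in $H^\infty$ if its boundary values are bounded.

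Since $P$ and $P^{-1}$ are bounded, there is an outer function $D$ with boundary modulus
\[
d(\omega)=\big(|b|_{P^{-1}}/|a|_{P^{-1}}\big)^{1/2}.
\]
The function $d$ is even, so we may take $D(\sigma)>0$ for $\sigma>0$. It is continuous at $0$ with $d(0)=1$, so Poisson's formula for $\log|D|$ gives $D(\sigma)\to1$ as $\sigma\downarrow0$. The functions
\[
h_1=e^{sT}DH\xi,\qquad h_2=e^{sT}D^{-1}G^\top\xi
\]
have bounded boundary values and so belong to $H^\infty$. Also $h_1(\sigma)\to\xi$ as $\sigma\downarrow0$. Since $1/\bar D=D/d^2$ on the imaginary axis, \eqref{eq:llew} gives
\[
|e^{-j\omega T}h_1-e^{j\omega T}\bar h_2|_{P^{-1}}^2
=|da-d^{-1}b|_{P^{-1}}^2\le4\rho .
\]
Consequently, for any scalar $f\in\L_2$ and almost all $\omega$,
\begin{equation}\label{eq:scaled}
\re\big[\hat v^*(e^{-j\omega T}h_1-e^{j\omega T}\bar h_2)\hat f\big]
\le\hat v^*P\hat v+\rho|\hat f|^2 .
\end{equation}

\emph{Step 2: resistance integrals.} Poisson's formula for $y=\xi^\top Y\xi\in H^\infty$ gives the first identity in
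\begin{equation}\label{eq:bode}
\frac1\pi\int\frac{\rho\,d\omega}{\sigma^2+\omega^2}=\frac{y(\sigma)}\sigma,\qquad
\frac1\pi\int\rho\,d\omega=\xi^\top M^{-1}\xi .
\end{equation}
The second follows on multiplying by $\sigma^2$ and letting $\sigma\to\infty$, by monotone convergence. The first also shows that $\Sigma\succeq0$.

\emph{Step 3: test signals.} By an $\L_2$-small change on $[0,2T]$, we may assume $v\in W^{1,2}$. Then $\phi=v+\lambda\dot v$ is supported in $[0,2T]$, and $\int\phi\,dt=x$. For $0<\sigma<1/\eta$, let
\[
\chi(t)=\frac{e^{\sigma t}-e^{t/\eta}}{1-\eta\sigma}\ \ (t\le0),\qquad\chi(t)=0\ \ (t>0).
\]
Then $\hat\chi=[(\sigma-j\omega)(1-j\eta\omega)]^{-1}$. Choose $\hat f=e^{-j\omega T}(1-j\lambda\omega)\hat\chi$ and integrate~\eqref{eq:scaled} against $d\omega/2\pi$.

The term with $h_2$ vanishes. Indeed, $\hat v^\top h_2\in H^2$, while $(1-j\lambda\omega)\hat\chi$ is the transform of an $\L_2$ function supported in $t\le0$. The term with $h_1$ equals
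\[
\frac1{2\pi}\int\hat\phi^*e^{-2j\omega T}h_1\hat\chi\,d\omega
=\int_0^{2T}\phi(t)^\top z(t-2T)\,dt,
\]
where $\hat z=h_1\hat\chi$. Since $(h_1(s)-h_1(r))/(r-s)\in H^2$ for every $r>0$, we have
\[
z(t)=\frac{h_1(\sigma)e^{\sigma t}-h_1(1/\eta)e^{t/\eta}}{1-\eta\sigma},\qquad t<0.
\]
Finally, $|\hat f|^2\le(\sigma^2+\omega^2)^{-1}+\lambda^2$. Letting $\eta\to0$ and using~\eqref{eq:bode}, we obtain
\begin{multline*}
\int_0^{2T}\phi(t)^\top h_1(\sigma)e^{\sigma(t-2T)}dt\\
\le W(v)+\varepsilon\|v\|_2^2+\frac{y(\sigma)}{2\sigma}+\frac{\lambda^2}2\xi^\top M^{-1}\xi .
\end{multline*}
Letting $\sigma\to0$ and then $\varepsilon\to0$ proves~\eqref{eq:work2}. Maximizing over $\xi$ gives~\eqref{eq:work}.
\end{proof}

\begin{corollary}[Drag--compliance limit]\label{cor:drag}
If in addition the drag is at most $B$, then for all $\xi\ne0$,
\begin{equation}\label{eq:limit}
\xi^\top\Sigma\xi\ \ge\ T\,\xi^\top B^{-1}\xi+\frac{(\xi^\top B^{-1}\xi)^2}{4\,\xi^\top M_s(q)^{-1}\xi}.
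\end{equation}
\end{corollary}

\begin{proof}
Let $\alpha=\xi^\top B^{-1}\xi$. Take $v=\frac12B^{-1}\xi$ on $[0,2T]$ and $v_0=B^{-1}\xi$. Then $\xi^\top x=(T+\lambda)\alpha$ and $W(v)\le\int v^\top Bv\,dt=\frac12(T+\lambda)\alpha$. By~\eqref{eq:work2},
\[
\xi^\top\Sigma\xi\ge(T+\lambda)\alpha-\lambda^2\xi^\top M^{-1}\xi .
\]
Now choose $\lambda=\alpha/(2\xi^\top M^{-1}\xi)$.
\end{proof}

\begin{remark}\label{rem:filter}
Theorem~\ref{th:work} covers unfiltered force reflection, $H=e^{-sT}I$, although such a linearization is never passive. Indeed, passivity gives $|(H-G^*)\xi|^2\le4\|R\|\rho$, which is integrable by~\eqref{eq:bode}. Then $|\xi|^2-e^{-sT}\xi^\top G\xi$ would be in $H^2$, yet it tends to $|\xi|^2$ as $s\to+\infty$. A passive design satisfying Assumption~\ref{ass:lin} must therefore filter the contact force.
\end{remark}

\subsection{Sufficiency of the Work Inequality}

The next theorem shows that stability imposes no further restriction, even when the resistance is shaped in frequency.

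\begin{theorem}[Realization of a target impedance]\label{th:converse}
Let $Z_0=Z_0^\top$ be real-rational, proper, and stable, with $R=\He Z_0(j\omega)\succeq r_0I$ for some $r_0>0$. Let $\Sigma\succeq0$ and $M\in\S_{>0}^n$ satisfy~\eqref{eq:work} for all $\lambda>0$ and $v\in\V_\lambda$. Suppose that $M_s(q)\preceq M$ for all $q$. Then, for every $\Sigma'\succ\Sigma$, there is a passive teleoperator that satisfies Assumption~\ref{ass:lin} and~\eqref{eq:abs} at every $q$, with $Z=M_m(q)s+Z_0$ and compliance $\Sigma'$.
\end{theorem}

\begin{proof}
\emph{Step 1: a dual problem.} The matrix $R$ is real, symmetric, and even in $\omega$. Given $\lambda>0$ and $\xi\in\RR^n$, minimize
\[
J_\lambda(\psi)=\frac1{4\pi}\int(1+\lambda^2\omega^2)\hat\psi^*R^{-1}\hat\psi\,d\omega
\]
over real $\psi\in W^{1,2}$ with $\psi=\xi$ on $[-T,T]$. Since $J_\lambda$ is the square of an equivalent Hilbert norm, a unique minimizer $\psi$ exists, and it is even. Define $v\in\L_2$ by $\hat v=\frac12(1-j\lambda\omega)R^{-1}\hat\psi$. Minimality gives $\int v^\top(\varphi-\lambda\dot\varphi)dt=0$ for all test functions $\varphi$ supported outside $[-T,T]$. So $v+\lambda\dot v=0$ there, and square integrability forces $v=0$ for $t<-T$. Thus $v(\cdot-T)\in\V_\lambda$. Moreover, $W(v)=\frac12J_\lambda(\psi)$ and
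\begin{align*}
J_\lambda(\psi)&=\int v^\top(\psi-\lambda\dot\psi)\,dt\\
&=\xi^\top\!\int_{-T}^Tv\,dt+\lambda\xi^\top v_0=\xi^\top x .
\end{align*}
Substitution into~\eqref{eq:work2} yields
\begin{equation}\label{eq:dual}
\min J_\lambda\le\xi^\top(\Sigma+\lambda^2M^{-1})\xi .
\end{equation}
The minimizer is a $W^{1,2}$ limit of smooth, even, compactly supported functions equal to $\xi$ on $[-T,T]$.

\emph{Step 2: all directions at once.} Let $\mathcal K$ be the convex set of real, smooth, even, compactly supported $n\times n$ functions $\Psi$ with $\Psi=I$ on $[-T,T]$. For $k\in\{0,2\}$, put
\[
\Phi=\tfrac12\hat\Psi^\top R^{-1}\hat\Psi,\qquad
A_k(\Psi)=\frac1{2\pi}\int\omega^k\Phi\,d\omega .
\]
These maps are positive semidefinite and convex in the matrix order. We claim that, for each $\varepsilon>0$, some $\Psi\in\mathcal K$ satisfies
\begin{equation}\label{eq:moments}
A_0(\Psi)\prec\Sigma+\varepsilon I,\qquad A_2(\Psi)\prec M^{-1}+\varepsilon I .
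\end{equation}
Suppose not. The pairs that strictly dominate some $(A_0(\Psi),A_2(\Psi))$ form an open convex set. Separation gives $\Lambda_0,\Lambda_2\succeq0$, not both zero, with
\[
\inf_{\mathcal K}\tr(\Lambda_0A_0+\Lambda_2A_2)>\tr(\Lambda_0\Sigma+\Lambda_2M^{-1}).
\]
This persists when a small positive multiple of $I$ is added to both multipliers. We can then write $\Lambda_0=\sum_i\xi_i\xi_i^\top$ and $\Lambda_2=\sum_i\lambda_i^2\xi_i\xi_i^\top$, with a basis $(\xi_i)$ and $\lambda_i>0$. The left side becomes $\inf_{\mathcal K}\sum_iJ_{\lambda_i}(\Psi\xi_i)$. The functions $\Psi\xi_i$ can be chosen independently, which contradicts~\eqref{eq:dual}. This proves the claim.

For any $\Psi\in\mathcal K$, the dilations $\Psi(\cdot/\ell)$, $\ell\ge1$, lie in $\mathcal K$ and have $A_2=O(1/\ell)$, because $R\succeq r_0I$. So some $\Psi_1\in\mathcal K$ has $A_2(\Psi_1)\preceq\frac12M^{-1}$. Replace $\Psi$ in~\eqref{eq:moments} by $(1-\theta)\Psi+\theta\Psi_1$, choosing first $\theta$ and then $\varepsilon$ small. By convexity,
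\begin{equation}\label{eq:strict}
A_0\prec\Sigma',\qquad A_2\prec M^{-1}.
\end{equation}

\emph{Step 3: a passive linear two-port.} Let $\hat\kappa=\Phi$, so that $\kappa$ is an even, symmetric Schwartz function. Let $H$ and $Y_0$ be the causal systems with impulse responses $-\dot\Psi(t)$ and $-\ddot\kappa(t)$ for $t>0$, and let $G=H^\top$. The responses of $H$ and $G$ vanish on $[0,T]$, and $H(0)=G(0)=I$. Also,
\[
Y_0(0)=\dot\kappa(0)=0,\qquad Y_0'(0)=\kappa(0)=A_0,
\]
and $\sigma Y_0(\sigma)\to-\ddot\kappa(0)=A_2$ as $\sigma\to\infty$. On the imaginary axis, $H-G^*=-j\omega\hat\Psi$, so
\[
\He Y_0=\tfrac12\omega^2\Phi=\tfrac14(H-G^*)^*R^{-1}(H-G^*).
\]
By the Schur complement, the stable causal system $\left(\begin{smallmatrix}Z_0&H\\-G&Y_0\end{smallmatrix}\right)$ has a nonnegative Hermitian part and is therefore passive.

\emph{Step 4: implementation on the robots.} By~\eqref{eq:strict}, the matrices $N(q)=(M_s(q)^{-1}-A_2)^{1/2}$ and $K_0=(\Sigma'-A_0)^{-1}$ are positive definite. At the master, use $F_{md}=Z_0\dot q_m+HF_e$. At the slave, introduce states $\zeta,p$ and a reference velocity $w$ by
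\begin{gather*}
\dot\zeta=-\zeta-N(q_s)(F_e+K_0p),\qquad\dot p=N(q_s)\zeta,\\
w=G\dot q_m-Y_0F_e+N(q_s)\zeta .
\end{gather*}
Both controllers respect the delay. Since $A_2+N^2=M_s^{-1}$, differentiation gives $\dot w=w_1-M_s^{-1}F_e$. Here $w_1$ consists of convolutions with smooth kernels and terms in $q_s,\dot q_s,\zeta,p$, so it has no feedthrough from $F_e$. The torque
\[
\tau_s=g_s+C_s\dot q_s+M_s(w_1+w-\dot q_s)
\]
gives $\frac d{dt}(\dot q_s-w)=-(\dot q_s-w)$. Hence $\dot q_s=w$ from rest, and
\begin{multline*}
F_h^\top\dot q_m-F_e^\top\dot q_s
=\dot q_m^\top(Z_0\dot q_m+HF_e)\\
+F_e^\top(Y_0F_e-G\dot q_m)+|\zeta|^2\\
+\tfrac12\tfrac d{dt}\big(|\dot q_m|_{M_m}^2+|\zeta|^2+|p|_{K_0}^2\big).
\end{multline*}
By Step 3, the teleoperator is passive. Its linearization at $q$ has
\[
Y=Y_0+s\big((s^2+s)N(q)^{-2}+K_0\big)^{-1}.
\]
The added term is the admittance of a damped mass--spring system, so it is stable and passive, and~\eqref{eq:abs} holds. Finally, $Y'(0)=A_0+K_0^{-1}=\Sigma'$ and $\sigma Y(\sigma)\to A_2+N(q)^2=M_s(q)^{-1}$.
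\end{proof}

\begin{remark}
Theorems~\ref{th:work} and~\ref{th:converse} match whenever $M_s$ attains a largest value in the matrix order, for example if $n=1$ or $M_s$ is constant. The realization uses a force sensor, an exact model, and convolution kernels. For constant drag, the next section gives an explicit controller without a force sensor that matches the limit for every robot satisfying Assumption~\ref{ass:robot}.
\end{remark}

\section{WAVE-BASED CONTROLLER ATTAINING THE LIMIT}

\subsection{Passivity Shortage of the Remote Subsystem}

Let $B,K\in\S_{>0}^n$. A \emph{matching gain} is a smooth map $S:\RR^n\to\RR^{n\times n}$, with bounded first derivatives, such that
\begin{equation}\label{eq:S}
S^\top M_sS=K^{-1},\qquad S+S^\top\succeq B^{-1}
\end{equation}
for all $q$. It is \emph{strict} if $S+S^\top-B^{-1}\succeq\varepsilon I$ for some $\varepsilon>0$. The first condition makes $S$ and $S^{-1}$ bounded.

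\begin{lemma}\label{lem:S}
Suppose that $\Sigma=\Sigma^\top$ satisfies~\eqref{eq:limit} strictly for all $q$ and $\xi\ne0$. Then a strict matching gain exists for $K=(\Sigma-TB^{-1})^{-1}$. If $B=\beta I$, $K=kI$, and $k\bar m\le4\beta^2$, then $S=(kM_s)^{-1/2}$ is a matching gain.
\end{lemma}

\begin{proof}
The second statement follows from $2S\succeq2(k\bar m)^{-1/2}I\succeq\beta^{-1}I$. For the first, fix $M$ in the range of $M_s$. The hypothesis gives $K\succ0$ and, by the discriminant test,
\[
\lambda^2M^{-1}-\lambda B^{-1}+K^{-1}-\varepsilon I\succeq0,\qquad\forall\lambda\in\RR,
\]
for some $\varepsilon>0$. A real symmetric matrix polynomial that is positive semidefinite on $\RR$ equals $U(\lambda)^\top U(\lambda)$ for a real rectangular matrix polynomial $U$~\cite{choi}. Here $U=\lambda U_1-U_0$ by degree. Put $X=U_1^\top U_0$. Since $M=(U_1^\top U_1)^{-1}$, the matrix $U_1MU_1^\top$ is an orthogonal projection. Thus $X^\top MX\preceq U_0^\top U_0$, and
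\begin{equation}\label{eq:X}
X+X^\top=B^{-1},\qquad X^\top MX\prec K^{-1}.
\end{equation}
These conditions are convex in $X$ and open in $M$. A partition of unity gives a smooth solution $X(M)$ on a neighborhood of the range of $M_s$.

Set $A=-MX$ and $Q=K^{-1}-X^\top MX$. As $M,Q\succ0$, the Riccati equation
\[
A^\top\Delta+\Delta A-\Delta M\Delta+Q=0
\]
has a unique solution $\Delta\succ0$, and $A-M\Delta$ is Hurwitz~\cite{lancaster}. By the implicit function theorem, $\Delta$ is smooth in $M$. The matrix $S=X+\Delta$ satisfies $S^\top MS=K^{-1}$ and $S+S^\top=B^{-1}+2\Delta$. Composing with $M_s$, whose range is compact, gives a strict matching gain.
\end{proof}

Let $q_{sd}$ be the remote command. With $S=S(q_s)$, define
\[
e=q_{sd}-q_s,\qquad\nu=S^{-1}\dot q_s,\qquad F_r=Ke-\nu ,
\]
and use the remote controller
\begin{equation}\label{eq:ctrl}
\tau_s=g_s+\Omega\dot q_s+F_r+S^{-\top}\dot e,\qquad
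\Omega=C_s+M_s\dot SS^{-1}.
\end{equation}
The signal $F_r$ is computed from motion alone. The next theorem shows that it is nevertheless an exact filtered copy of the contact force.

\begin{theorem}[Passivity shortage of slave]\label{th:shortage}
Let $S$ be a matching gain. Along every solution of the slave under~\eqref{eq:ctrl},
\begin{equation}\label{eq:filter}
\dot F_r=KS^\top(F_e-F_r).
\end{equation}
Moreover, $V_s=\frac12|\dot q_s|_{M_s}^2+\frac12|e|_K^2$ satisfies
\begin{equation}\label{eq:Vs}
\dot V_s=F_r^\top\dot q_{sd}+\dot q_{sd}^\top B\dot q_{sd}-F_e^\top\dot q_s-\mathcal D,
\end{equation}
where
\[
\mathcal D=|B\dot q_{sd}-\nu|_{B^{-1}}^2+\nu^\top(S+S^\top-B^{-1})\nu\ge0 .
\]
\end{theorem}

\begin{proof}
Since $\dot q_s=S\nu$, we have $M_s\ddot q_s+C_s\dot q_s=M_sS\dot\nu+\Omega\dot q_s$. The slave equation becomes
\[
M_sS\dot\nu=F_r-F_e+S^{-\top}\dot e .
\]
Multiplying by $S^\top$ gives $K^{-1}\dot\nu=S^\top(F_r-F_e)+\dot e$, which is~\eqref{eq:filter}. Next, $\Omega$ is skew-symmetric, because
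\[
\Omega+\Omega^\top=S^{-\top}\Big(\frac d{dt}S^\top M_sS\Big)S^{-1}=0 .
\]
Using this and $Ke=F_r+\nu$, we get
\begin{align*}
\dot V_s&=\dot q_s^\top(F_r-F_e)+\nu^\top\dot e+(F_r+\nu)^\top\dot e\\
&=F_r^\top\dot q_{sd}-F_e^\top\dot q_s+2\nu^\top\dot q_{sd}-\nu^\top(S+S^\top)\nu .
\end{align*}
Completing the square gives~\eqref{eq:Vs}.
\end{proof}

\begin{remark}
By~\eqref{eq:Vs}, the shortage at the port $(\dot q_{sd},F_r)$ is at most $B$ for every passive environment, including nonlinear and unilateral ones of any stiffness. No bound on the motion is assumed. For $K=kI$, one can take $B=\frac12\sqrt{k\bar m}\,I$. If $S$ and $\Omega$ are computed from an incorrect inertia model, $\Omega$ is still skew-symmetric and~\eqref{eq:Vs} still holds, provided gravity is compensated. Only~\eqref{eq:filter} needs the exact inertia.
\end{remark}

\subsection{Stability and Transparency of the Closed Loop}

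The slave transmits $F_r$, and the master transmits $u_m=F_{md}+B\dot q_m$. The communication law is
\begin{subequations}\label{eq:usp}
\begin{align}
F_{md}(t)&=F_r(t-T)+B\dot q_m(t),\\
2B\dot q_{sd}(t)&=u_m(t-T)-F_r(t).
\end{align}
\end{subequations}
For $B=\beta I$, this is the USP law of~\cite{tho,tran} with parameters $\gamma_l=0$ and $\gamma_r=-1/(4b^2)=-\beta$, applied to $F_r$ instead of $F_e$. The channel starts empty, so $u_m=F_r=0$ for $t<0$, and we set $q_{sd}(0)=q_m(0)$. The initial states of the robots are arbitrary. With $q_m(t)=q_m(0)$ for $t<0$, integration of~\eqref{eq:usp} gives
\begin{equation}\label{eq:pos}
q_{sd}(t)=q_m(t-T)-\tfrac12B^{-1}\int_{t-2T}^tF_r\,dr .
\end{equation}

\begin{assumption}\label{ass:term}
The forces are locally integrable, and there are $\bar E\ge0$ and $F_h^\star\in\L_2$ such that, for all $t\ge0$,
\[
\int_0^t(F_h-F_h^\star)^\top\dot q_m\,dr\le\bar E,\qquad
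\int_0^tF_e^\top\dot q_s\,dr\ge-\bar E .
\]
\end{assumption}

\begin{theorem}[Closed-loop stability and transparency]\label{th:loop}
Let $S$ be a matching gain. For every $T>0$, the teleoperator~\eqref{eq:EL}, \eqref{eq:ctrl}, \eqref{eq:usp} has the following properties.
\begin{enumerate}
\item It is passive. At every $q$, it satisfies Assumption~\ref{ass:lin} and~\eqref{eq:abs} with
\[
Z=M_m(q)s+B,\qquad\Sigma=TB^{-1}+K^{-1}.
\]
\item \emph{(Free motion):} If $F_r(0)=0$ and $F_e\equiv0$, then $F_{md}=B\dot q_m$ along every motion, however large or fast.
\item \emph{(Stability):} If $S$ is strict, then along every solution on $[0,\infty)$ satisfying Assumption~\ref{ass:term}, the signals $\dot q_m$, $\dot q_s$, $q_m-q_s$, $F_{md}$, and $\tau_s-g_s$ are bounded, and $\dot q_m,\dot q_s\in\L_2$. If $F_h$ and $F_e$ are bounded, then $\dot q_m,\dot q_s\to0$.
\item \emph{(Contact):} If all hypotheses of item 3 hold and $F_e\to\bar F$, then $F_{md}\to\bar F$ and $q_m-q_s\to\Sigma\bar F$.
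\end{enumerate}
\end{theorem}

\begin{proof}
Consider $V=\frac12|\dot q_m|_{M_m}^2+V_s+V_c$, where
\[
V_c=\frac14\int_{t-T}^t\big(|u_m|_{B^{-1}}^2+|F_r|_{B^{-1}}^2\big)dr .
\]
By~\eqref{eq:usp}, $F_r(t-T)=F_{md}-B\dot q_m$ and $u_m(t-T)=F_r+2B\dot q_{sd}$. Hence
\[
\dot V_c=F_{md}^\top\dot q_m-F_r^\top\dot q_{sd}-\dot q_{sd}^\top B\dot q_{sd}.
\]
Adding~\eqref{eq:Vs} and the master's energy balance gives
\begin{equation}\label{eq:V}
\dot V=F_h^\top\dot q_m-F_e^\top\dot q_s-\mathcal D,
\end{equation}
which proves passivity.

The linearization at $q$ is the same system with frozen inertia matrices, so it is passive as well. Let $L=(sI+KS^\top)^{-1}KS^\top$. The matrix $-KS^\top$ is Hurwitz, with Lyapunov matrix $K^{-1}$. From~\eqref{eq:filter}, \eqref{eq:usp}, and $\dot q_s=S(Ke-F_r)$, we obtain $Z=M_m(q)s+B$, $H=e^{-sT}L$, $G=e^{-sT}L^\top$, and
\[
Y=L^\top\Big(\frac{1-e^{-2sT}}2B^{-1}+sK^{-1}\Big)L .
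\]
Thus $Y'(0)=TB^{-1}+K^{-1}$ and $\sigma Y(\sigma)\to SKS^\top=M_s(q)^{-1}$. This proves item 1. Item 2 holds because~\eqref{eq:filter} gives $F_r\equiv0$.

For item 3, strictness gives $\mathcal D\ge c_1(|\dot q_{sd}|^2+|\dot q_s|^2+|\nu|^2)$ for some $c_1>0$. Set
\[
\Gamma(t)=\max_{[0,t]}V+\int_0^t\mathcal D\,dr .
\]
For $r\ge2T$, differentiating~\eqref{eq:pos} yields
\begin{multline*}
\dot q_m(r-T)=\dot q_{sd}(r)\\
+\tfrac12B^{-1}\Big(K\int_{r-2T}^r\dot e\,dr'-\nu(r)+\nu(r-2T)\Big).
\end{multline*}
So the integral of $|\dot q_m|^2$ over $[T,t-T]$ is at most a constant times $\int_0^t\mathcal D\,dr$. The rest of $[0,t]$ has length at most $2T$, and there $|\dot q_m|^2$ is at most a constant times $V$. Hence $\int_0^t|\dot q_m|^2dr\le c_2\Gamma(t)$, with $c_2$ independent of $t$. Integrating~\eqref{eq:V} under Assumption~\ref{ass:term} now gives
\[
\Gamma(t)\le2V(0)+4\bar E+2\|F_h^\star\|_2\sqrt{c_2\Gamma(t)} .
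\]
Therefore $\Gamma$ is bounded. It follows that $\dot q_m,\dot q_s\in\L_2\cap\L_\infty$ and that $e$ and $F_r$ are bounded. By~\eqref{eq:usp}, \eqref{eq:pos}, and~\eqref{eq:ctrl}, so are $F_{md}$, $\dot q_{sd}$, $q_m-q_s$, and $\tau_s-g_s$. If the forces are bounded, then so are the accelerations, and Barbalat's lemma gives $\dot q_m,\dot q_s\to0$.

For item 4, let $\tilde F=F_r-\bar F$. By~\eqref{eq:S} and~\eqref{eq:filter},
\[
\frac d{dt}|\tilde F|_{K^{-1}}^2\le-|\tilde F|_{B^{-1}}^2+2\tilde F^\top S^\top(F_e-\bar F).
\]
Since $S$ is bounded, $F_r\to\bar F$. Thus $F_{md}\to\bar F$ and $e=K^{-1}(F_r+\nu)\to K^{-1}\bar F$. By~\eqref{eq:pos} and $\dot q_m\to0$, we also have $q_m-q_{sd}\to TB^{-1}\bar F$. Adding the last two limits completes the proof.
\end{proof}

Call $(B,\Sigma)$ \emph{achievable} if some teleoperator satisfies Assumption~\ref{ass:lin} and~\eqref{eq:abs} at every $q$, with drag at most $B$ and compliance $\Sigma$.

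\begin{corollary}[Exact trade-off]\label{cor:exact}
If $(B,\Sigma)$ is achievable, then~\eqref{eq:limit} holds for all $q$ and $\xi\ne0$. If it holds strictly, then $(B,\Sigma)$ is achieved by~\eqref{eq:ctrl} and~\eqref{eq:usp}. The pair $(\beta I,cI)$ is achievable if and only if~\eqref{eq:scalar} holds, and the same law achieves it.
\end{corollary}

\begin{proof}
Necessity is Corollary~\ref{cor:drag}. Sufficiency follows from Lemma~\ref{lem:S} and item 1 of Theorem~\ref{th:loop}, with $k=(c-T/\beta)^{-1}$ in the isotropic case.
\end{proof}

\section{NUMERICAL ILLUSTRATION}

We evaluate the formulas for the two-DOF example of~\cite{tran}, in its units. There $T=0.2$ and
\[
M_s(q)=\begin{pmatrix}\frac{17}4+2\cos q_2&2+\cos q_2\\2+\cos q_2&2\end{pmatrix}.
\]
The largest eigenvalue is convex in $\cos q_2$. Comparing the endpoints gives $\bar m\approx7.80$, attained at $q_2=0$.

The tuning in~\cite{tran} uses $b=0.06$, $\gamma_l=-20$, master damping $0.5$, and remote stiffness $100$. Its drag is $1/(4b^2)-\gamma_l+0.5\approx89.9$, and its compliance is $4b^2T+1/100=0.01288$. The table compares it with two points on the boundary of~\eqref{eq:scalar}. These use $k=4\beta^2/\bar m$ and $S=(kM_s)^{-1/2}$.

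\begin{center}
\begin{tabular}{lcc}
\hline
Design & Drag $\beta$ & Stiffness $1/c$\\
\hline
Tuning of~\cite{tran} & $89.9$ & $77.6$\\
Optimum at equal drag & $89.9$ & $405.7$\\
Optimum at equal stiffness & $22.3$ & $77.6$\\
\hline
\end{tabular}
\end{center}

The optimal design is about five times stiffer at equal drag, or has about one quarter of the drag at equal stiffness. It is also globally passive, whereas the tuning of~\cite{tran} is computed for one environment stiffness on a bounded set. The price is the force filter, which Remark~\ref{rem:filter} shows to be necessary for passivity. Its largest time constant is $\bar m/(2\beta)$, about $43$~ms and $175$~ms in the two optimal cases.

\section{CONCLUSION}

For teleoperators with a regular, absolutely stable linearization, delay and remote inertia restrict the free-motion impedance and the compliance through the work inequality~\eqref{eq:work}. Under a constant inertia bound, this inequality is also sufficient for stable, rational, symmetric, strictly passive targets, up to an arbitrarily small extra compliance. For constant drag, the USP channel with the controller~\eqref{eq:ctrl} reaches the limit of each nonlinear robot, exactly in the isotropic case and arbitrarily closely otherwise.

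The limits for switching controllers, time-varying delays, and sampled implementations remain open.

\begin{thebibliography}{99}
\bibitem{anderson} R.~J. Anderson and M.~W. Spong, ``Bilateral control of teleoperators with time delay,'' \emph{IEEE Trans. Autom. Control}, vol.~34, no.~5, 1989.
\bibitem{niemeyer} G.~Niemeyer and J.-J.~E. Slotine, ``Stable adaptive teleoperation,'' \emph{IEEE J. Ocean. Eng.}, vol.~16, no.~1, 1991.
\bibitem{lawrence} D.~A. Lawrence, ``Stability and transparency in bilateral teleoperation,'' \emph{IEEE Trans. Robot. Autom.}, vol.~9, no.~5, 1993.
\bibitem{hirche} S.~Hirche, A.~Bauer, and M.~Buss, ``Transparency of haptic telepresence systems with constant time delay,'' in \emph{Proc. IEEE Conf. Control Appl.}, 2005.
\bibitem{nuno} E.~Nu\~no, R.~Ortega, N.~Barabanov, and L.~Basa\~nez, ``A globally stable PD controller for bilateral teleoperators,'' \emph{IEEE Trans. Robot.}, vol.~24, no.~3, 2008.
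\bibitem{daniel} R.~W. Daniel and P.~R. McAree, ``Fundamental limits of performance for force reflecting teleoperation,'' \emph{Int. J. Robot. Res.}, vol.~17, no.~8, 1998.
\bibitem{hashtrudi} K.~Hashtrudi-Zaad and S.~E. Salcudean, ``Analysis of control architectures for teleoperation systems with impedance/admittance master and slave manipulators,'' \emph{Int. J. Robot. Res.}, vol.~20, no.~6, 2001.
\bibitem{mahdizadeh} A.~Mahdizadeh, M.~A. Nasseri, and A.~Knoll, ``Transparency optimized interaction in telesurgery devices via time-delayed communications,'' in \emph{Proc. IEEE Haptics Symp.}, 2014.
\bibitem{noohian} A.~Noohian, D.~Miller, J.~Valentine, A.~Lynch, and M.~Jagersand, ``Sensorless four-channel control architecture using inverse dynamics modeling for human-scale bilateral teleoperation,'' arXiv:2607.01201, 2026.
\bibitem{tho} H.~D. Tho and T.~Miyoshi, ``On stabilizing communication law for bilateral teleoperations,'' \emph{IEEE Trans. Autom. Control}, vol.~68, pp.~8134--8141, 2023.
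\bibitem{tran} G.~Q.~B. Tran, T.~Miyoshi, and H.~D. Tho, ``Wave-based bilateral teleoperation between nonlinear manipulators with direct contact force feedback,'' arXiv:2608.20043, 2026.
\bibitem{llewellyn} F.~B. Llewellyn, ``Some fundamental properties of transmission systems,'' \emph{Proc. IRE}, vol.~40, no.~3, 1952.
\bibitem{bode} H.~W. Bode, \emph{Network Analysis and Feedback Amplifier Design}. Van Nostrand, 1945.
\bibitem{dym} H.~Dym and H.~P. McKean, \emph{Gaussian Processes, Function Theory, and the Inverse Spectral Problem}. Academic Press, 1976.
\bibitem{albu} A.~Albu-Sch\"affer, C.~Ott, U.~Frese, and G.~Hirzinger, ``Cartesian impedance control of redundant robots: Recent results with the DLR-light-weight-arms,'' in \emph{Proc. IEEE Int. Conf. Robot. Autom.}, 2003.
\bibitem{deluca} A.~De~Luca and R.~Mattone, ``Sensorless robot collision detection and hybrid force/motion control,'' in \emph{Proc. IEEE Int. Conf. Robot. Autom.}, 2005.
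\bibitem{heck} D.~Heck, A.~Saccon, R.~Beerens, and H.~Nijmeijer, ``Direct force-reflecting two-layer approach for passive bilateral teleoperation with time delays,'' \emph{IEEE Trans. Robot.}, vol.~34, no.~1, 2018.
\bibitem{garnett} J.~B. Garnett, \emph{Bounded Analytic Functions}. Academic Press, 1981.
\bibitem{choi} M.-D. Choi, T.-Y. Lam, and B.~Reznick, ``Real zeros of positive semidefinite forms. I,'' \emph{Math. Z.}, vol.~171, pp.~1--26, 1980.
\bibitem{lancaster} P.~Lancaster and L.~Rodman, \emph{Algebraic Riccati Equations}. Oxford Univ. Press, 1995.
\end{thebibliography}
\end{document}
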